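\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Matching the Best Stable Smoothing Filter in Polynomial Time by a Projection onto a Convex Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an arbitrary cyclic signal of length $N$ in white Gaussian noise, where the benchmark is the best convolution filter for that signal. Known tractable estimators either restrict the shape of the filter or lose a logarithmic factor in risk. We show that neither is necessary for stable filters. Our randomized polynomial time estimator has at most $1+o(1)$ times the risk of the best filter of $\ell_1$ norm at most $\exp((\log N)^{1/9})$, plus $N^{o(1)}$ times the noise variance. The estimator projects the origin onto a convex polytope, over a frequency band that it assembles from arithmetic progressions. We also show that some bound on the $\ell_1$ norm is necessary, and that thresholding estimators lose the logarithmic factor even against filters of norm $3$.
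\end{abstract}

\section{Introduction}

Convolution with a filter is the most common way to remove noise from a signal. Weighted moving averages, kernel smoothers of every order, band-pass filters and Wiener filters all have this form \cite{wiener,oppenheim,tsybakov}. The right filter depends on the unknown signal, so it has to be learned from the data. The learned estimate is judged by an oracle inequality, which compares its risk with that of the best filter in some class.

When the shape of the filter is restricted, this learning is asymptotically free. Minimizing an unbiased risk estimate \cite{stein} attains the oracle risk up to a factor $1+o(1)$ over an ordered family of smoothers \cite{kneip}. The same factor is attainable over all filters with a monotone frequency response \cite{beran,cavalier}, also in density estimation \cite{dalelane}. Aggregation gives leading constant one over any finite list of filters \cite{dalalyan,bellec}, at a computational cost that grows with the list. This does not give a tractable method for filters of free shape. Even among weighted moving averages, Riesz products over a small multiple of $\log N$ frequencies give superpolynomially many well separated frequency responses.

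When the shape is free, the known tractable methods pay a price. Thresholding the Fourier coefficients matches every filter up to a factor of order $\log N$ \cite{donoho}. Block thresholding removes this factor when the important coefficients are adjacent \cite{hall,cai}. A line of work begun by Nemirovski asks how well an efficient algorithm can imitate an unknown convolution filter \cite{juditsky,harchaoui,ostrovskii,ostrovskii24}. Its estimators solve convex programs that are regularized in the frequency domain. They also handle noncyclic observations, but their guarantees exceed the oracle risk by at least a logarithmic factor.

Against all filters, the logarithm cannot be avoided \cite{donoho}. However, the filters behind this lower bound pass many scattered frequencies and have a large gain $\|w\|_1=\sum_g|w_g|$. The filters used in practice are stable, i.e., their gain is moderate. This leaves the following question. Is there a polynomial time estimator $\hat{x}$ such that, for every signal $x$ and its noisy observation $y$,
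\begin{align}
\E\|\hat{x}-x\|^2\leq(1+o(1))\min_{w\text{ stable}}\E\|w*y-x\|^2\label{eq:goal}
\end{align}
up to a negligible remainder? The restriction to stable filters is our formulation. To our knowledge, the answer was not known even for weighted moving averages, whose gain is $1$.

We answer this question affirmatively. Our starting point is the work of Gokcesu and Gokcesu \cite{gokcesu}, who fit a tapered window to a given sequence. They symmetrize the window, write it as a convex combination of rectangular windows, and obtain the fit by projecting the origin onto a polytope. They do not consider noise or risk. Their reduction extends to all stable filters, but its risk bound has a remainder of at least the square root of the number of fitted frequencies. On the whole spectrum this is $\sqrt{N}$, while the oracle risk of a twice differentiable signal is $O(N^{1/5})$. We therefore project only on a small band. Rectangles appear again here, now in frequency and with arbitrary spacing. We show that the passband of any stable filter is largely covered by arithmetic progressions on which it is dense, and there are few enough progressions to test them all.

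\section{Preliminaries}
\subsection{Problem Definition}
Let the samples be indexed by $G=\Z_{n_1}\times\cdots\times\Z_{n_d}$, with $N=|G|\geq2$. Thus, $d=1$ is a cyclic sequence and $d=2$ is an image. We observe
\begin{align}
y=x+\sigma\xi,
\end{align}
where $x\in\mathbb{R}^G$ is arbitrary and $\xi$ is standard Gaussian. The level $\sigma$ is known, so we rescale to $\sigma=1$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between lines.

A filter $w\in\mathbb{R}^G$ acts by $(w*y)_n=\sum_gw_gy_{n-g}$. Its risk is
\begin{align}
R(w,x)=\E\|w*y-x\|^2=\|x-w*x\|^2+N\|w\|^2.
\end{align}

\begin{definition}
The oracle risk at gain $Q$ is
\begin{align*}
R_Q(x)=\min_{\|w\|_1\leq Q}R(w,x).
\end{align*}
\end{definition}

For a frequency $\omega\in G$, let $\chi_\omega(g)=\exp(2\pi i\sum_j\omega_jg_j/n_j)$. The vectors $(\operatorname{Re}\chi_\omega+\operatorname{Im}\chi_\omega)/\sqrt{N}$ form the orthonormal Hartley basis. We write $X_\omega$ and $Y_\omega$ for the coefficients of $x$ and $y$ in this basis, so that $Y-X$ is standard Gaussian. A symmetric filter, i.e., one with $w_g=w_{-g}$, multiplies $Y_\omega$ by its real response
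\begin{align}
m_\omega=\sum_gw_g\chi_\omega(g),\qquad\sum_\omega m_\omega^2=N\|w\|^2.\label{eq:response}
\end{align}

\begin{remark}
Gain $1$ covers all weighted moving averages, tapered or not. For $d=1$, gain $C\log N$ covers all responses that lie in $[0,1]$ and decrease with $|\omega|$, since they are convex combinations of zero and ideal low-pass responses. Hence, our benchmark includes the monotone oracle.
\end{remark}

\subsection{Necessary Conditions}
We first identify what a solution of \eqref{eq:goal} must involve. We use the classical lower bound for sparse signals \cite{donoho} in the following form.

\begin{lemma}\label{thm:spike}
Take $k$ disjoint groups of $n$ frequencies. Independently in each group, set one uniformly chosen coefficient to $\mu=\sqrt{(\log n)/2}$. Set all other coefficients to zero. For large $n$, every estimator has average risk at least $(k/4)\log n$.
\begin{proof}
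The posterior mean is optimal, and it treats the groups separately. Suppose that the spike of a group is at position $1$. The posterior probability of this position is $\pi=e^{\mu Y_1}/\sum_ie^{\mu Y_i}$. With probability tending to one, $Y_1\leq3\mu/2$ and at least $n/3$ of the other $Y_i$ are nonnegative. Then $\pi\leq3n^{-1/4}$. The expected error at the spike is thus $\mu^2\E(1-\pi)^2\geq\mu^2/2$.
\end{proof}
\end{lemma}

It follows that a bound on the gain and an additive remainder are both needed.

\begin{proposition}\label{thm:gain}
Let $N$ be large and $2\leq Q\leq N^{1/4}$. For every estimator, there is a signal with
\begin{align*}
R_Q(x)\leq Q^2,\qquad\E\|\hat{x}-x\|^2\geq cQ^2\log N.
\end{align*}
\begin{proof}
Apply Lemma~\ref{thm:spike} with $k=\lfloor Q^2/2\rfloor$ and $n=\lfloor N/k\rfloor$. Consider the response that is $1$ at the spikes and their negatives, and $0$ elsewhere. It has no bias, and its variance is at most $2k\leq Q^2$. Its filter satisfies $\|w\|_1\leq\sqrt{N}\|w\|\leq Q$.
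\end{proof}
\end{proposition}

Next, we show that the usual shape-free methods cannot achieve \eqref{eq:goal}. For $G=\Z_N$, cut the frequencies $1,2,\ldots$ below $N/2$ into consecutive intervals of length $b$, and ignore an incomplete last one. We call an estimator $b$-exchangeable if it commutes with all permutations of these intervals, applied equally to their negatives. Thresholding has this property with $b=1$. So does cyclic least squares filtering regularized by the $\ell_1$ norm of the response. Block thresholding on these intervals is $b$-exchangeable.

\begin{proposition}\label{thm:exch}
Let $N$ be a large prime and $b\leq N^{1/4}$. There is a signal with $R_3(x)\leq4N^{1/4}$ on which every $b$-exchangeable estimator has risk at least $cN^{1/4}\log N$.
\begin{proof}
Let $k=\lfloor N^{1/4}\rfloor$, $n=\lfloor N^{1/3}\rfloor$ and $u=bn$. Place spikes of height $\mu$ at $u,2u,\ldots,ku$. Each of the first $k$ runs of $n$ intervals holds one spike. Permuting the intervals at random within each run does not change the risk, so Lemma~\ref{thm:spike} gives the lower bound.

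The triangle $F_k(j)=\max(1-|j|/k,0)$ is the response of a Fej\'er window, which has gain $1$. Multiplication by $u$ permutes $\Z_N$. Hence, $m_{ju}=2F_{2k}(j)-F_k(j)$, $|j|<N/2$, is the response of a filter with gain at most $3$. It equals $1$ at the spikes, lies in $[0,1]$, and has fewer than $4k$ nonzero entries. Its risk is therefore at most $4k$.
\end{proof}
\end{proposition}

The difficult signal here lives on an arithmetic progression of frequencies. Section~\ref{sec:band} shows that progressions are the only structure that we need to search for.

\section{Problem Reformulation}
\subsection{Optimization over a Convex Polytope}
We begin by carrying the reduction of \cite{gokcesu} over to stable filters.

\begin{proposition}\label{thm:symm}
The minimum $R_Q(x)$ is attained by a symmetric filter. The responses of the symmetric filters of gain at most $Q$ form the polytope
\begin{align*}
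\mathcal{M}=\operatorname{conv}\{\pm Qc_g:g\in G\},\qquad c_g(\omega)=\operatorname{Re}\chi_\omega(g).
\end{align*}
\begin{proof}
Reflecting a filter conjugates its Fourier transform. This preserves the gain and, by Parseval's identity, the risk. Both are convex, so the average of a minimizer and its reflection is a minimizer. Finally, the $\ell_1$ ball is the convex hull of the impulses $\pm Q\delta_g$, and the symmetrization of $\delta_g$ has response $c_g$.
\end{proof}
\end{proposition}

For the analysis, we fix $x$ and a symmetric minimizer $w$ with response $m$. We write $R=R_Q(x)$. Then $R=\sum_\omega\rho_\omega$, where
\begin{align}
\rho_\omega=(1-m_\omega)^2X_\omega^2+m_\omega^2\geq\frac{X_\omega^2}{1+X_\omega^2}.\label{eq:rho}
\end{align}
The inequality follows by minimizing over $m_\omega$. For a set $A$ of frequencies, we denote its signal energy and its share of the oracle risk by
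\begin{align}
e(A)=\sum_{\omega\in A}X_\omega^2,\qquad\rho(A)=\sum_{\omega\in A}\rho_\omega.
\end{align}

\subsection{Minimum Norm Problem on a Band}
Fix a band $\Omega\subseteq G$ and an observation $V=X+s\zeta$, where $\zeta$ is standard Gaussian and $1\leq s^2\leq2$. Up to a constant, the unbiased risk estimate \cite{stein} of a response $h$ on $\Omega$ is
\begin{align}
\Phi(h)=\sum_{\omega\in\Omega}\left[(1-h_\omega)^2V_\omega^2+2s^2h_\omega\right].
\end{align}
Let $\hat{h}$ minimize $\Phi$ over $\mathcal{M}$. Completing the square as in \cite{beran} turns this into a minimum norm problem \cite{wolfe}.

\begin{lemma}\label{thm:proj}
Define $z(h)\in\mathbb{R}^\Omega$ by
\begin{align*}
z(h)_\omega=h_\omega V_\omega-V_\omega+s^2/V_\omega,
\end{align*}
and let $z^*$ be the projection of the origin onto $\operatorname{conv}\{z(\pm Qc_g):g\in G\}$. Almost surely, for all $\omega\in\Omega$,
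\begin{align*}
\hat{h}_\omega V_\omega=z^*_\omega+V_\omega-s^2/V_\omega.
\end{align*}
\begin{proof}
Almost surely no $V_\omega$ is zero. Expanding the squares shows that $\|z(h)\|^2-\Phi(h)$ does not depend on $h$. Since $z$ is affine, it maps $\mathcal{M}$ onto the stated polytope. Hence, $z(\hat{h})=z^*$.
\end{proof}
\end{lemma}

As in convex aggregation \cite{aggregation}, the statistical cost of this projection is controlled by the vertices.

\begin{lemma}\label{thm:risk}
We have
\begin{align*}
\E\sum_{\omega\in\Omega}(\hat{h}_\omega V_\omega-X_\omega)^2\leq{}&s^2\rho(\Omega)\\
&+CQ\log(2N)\sqrt{|\Omega|+e(\Omega)}.
\end{align*}
\begin{proof}
Substituting $X=V-s\zeta$, the loss of $h$ on $\Omega$ equals $\Phi(h)+2L(h)$ plus a term that does not depend on $h$, where
\begin{align}
L(h)=\sum_{\omega\in\Omega}h_\omega\left[sX_\omega\zeta_\omega+s^2(\zeta_\omega^2-1)\right].
\end{align}
Since $\Phi(\hat{h})\leq\Phi(m)$, the loss of $\hat{h}$ exceeds that of $m$ by at most $2L(\hat{h})-2L(m)$. The expected loss of $m$ is at most $s^2\rho(\Omega)$, and $\E L(m)=0$.

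By linearity, $L(\hat{h})$ is at most the largest of the $2N$ values $L(\pm Qc_g)$. Each is a Gaussian variable plus a centered weighted sum of chi-square variables. By Bernstein's inequality, it exceeds $CQt\sqrt{|\Omega|+e(\Omega)}$ with probability at most $2e^{-t}$, for $t\geq1$. A union bound and integration over $t$ give the claim.
\end{proof}
\end{lemma}

Thus, we need a band whose size and energy are far below $R^2$, and outside of which a filter is of little use.

\section{Band Selection}\label{sec:band}
\subsection{Arithmetic Structure of a Passband}
For $B\subseteq G$, let $T(B)$ be the number of quadruples in $B^4$ with $\omega_1+\omega_2=\omega_3+\omega_4$. Stability forces every large part of the passband to contain many such quadruples. Estimates of this type for sets of large Fourier coefficients appear in \cite{shkredov}.

\begin{lemma}\label{thm:quad}
If $B$ is nonempty and $m_\omega\geq1/Q$ on $B$, then
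\begin{align*}
T(B)\geq\frac{|B|^4}{Q^6R}.
\end{align*}
\begin{proof}
Let $f=\sum_{\omega\in B}\chi_\omega$. By orthogonality, $\|f\|_4^4=NT(B)$. From \eqref{eq:response} and H\"older's inequality,
\begin{align}
\frac{|B|}{Q}\leq\sum_gw_gf(g)\leq\|w\|_{4/3}\|f\|_4.
\end{align}
Moreover, $\|w\|_{4/3}^4\leq\|w\|_1^2\|w\|^2\leq Q^2R/N$. Taking fourth powers gives the claim.
\end{proof}
\end{lemma}

We use three published results on finite nonempty subsets of an abelian group. Here, $K\geq3$, and $jA$ is the $j$-fold sumset of $A$.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} \cite[Sec.~2.5]{taovu}. If $T(B)\geq|B|^3/K$, then some $A\subseteq B$ has $|A|\geq K^{-C}|B|$ and $|A+A|\leq K^C|A|$.
\item \emph{Pl\"unnecke--Ruzsa} \cite[Sec.~6.5]{taovu}. If $|A+A|\leq K|A|$, then $|iA-jA|\leq K^{i+j}|A|$.
\item \emph{Sanders} \cite[Thm.~1.1]{sanders}. If $|A+A|\leq K|A|$, then $2A-2A$ contains a set $D=H+P_1+\cdots+P_r$, where $H$ is a subgroup, the $P_i$ are arithmetic progressions, $r\leq C\log^7K$, and $|D|\geq\exp(-C\log^7K)|A|$.
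\end{itemize}
The idea of applying such theorems to functions whose Fourier transform has a small $\ell_1$ norm comes from Green and Sanders \cite{green}. A search over all sets $D$ would not take polynomial time. We therefore keep only one direction of $D$.

\begin{definition}\label{def:blocks}
Fix an integer $\ell\geq2$. A direction is an element $u\in G$ of order at least $\ell$. Traverse each coset of the subgroup generated by $u$ in steps of $u$, and cut it into consecutive pieces with lengths in $[\ell,2\ell)$. These pieces are the $u$-blocks. For each $u$, they partition $G$.
\end{definition}

\begin{lemma}\label{thm:blocks}
There is an absolute integer $\beta\geq1$ with the following property. Suppose that $K\geq3$,
\begin{align*}
T(B)\geq|B|^3/K,\qquad|B|\geq(2\ell)^{d+\beta\log^7K}.
\end{align*}
Then there is a direction $u$ such that at least $K^{-\beta}|B|/\ell$ of the $u$-blocks each contain at least $K^{-\beta}\ell$ elements of $B$.
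\begin{proof}
By the first result, some $A\subseteq B$ has $|A|\geq|B|/K_1$ and $|A+A|\leq K_1|A|$, where $K_1=K^C$. Let $D\subseteq2A-2A$ be given by the third result. Then $r\leq C\log^7K$ and
\begin{align}
|H|\prod_{i=1}^r|P_i|\geq|D|\geq e^{-C\log^7K}|B|\geq\ell^d(2\ell)^r,
\end{align}
provided that $\beta$ is large enough. Hence, $|H|\geq\ell^d$ or some $|P_i|\geq2\ell$.

In the first case, $H$ is a product of at most $d$ cyclic groups, so it has an element $u$ of order at least $\ell$. In the second case, let $u$ be the common difference of $P_i$. In both cases, $u$ is a direction and
\begin{align}
\{ju:|j|<2\ell\}\subseteq D-D\subseteq4A-4A.
\end{align}
Every $u$-block that meets $A$ thus lies in $5A-4A$. By the second result, there are at most $K_1^9|A|/\ell$ such blocks.

The blocks with fewer than $\ell/(2K_1^9)$ elements of $A$ therefore hold at most half of $A$. The other blocks hold at least half, and each has length below $2\ell$. Hence, their number is at least $|A|/(4\ell)\geq|B|/(4K_1\ell)$. It remains to take $\beta$ so large that $K^\beta\geq4K_1^9$.
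\end{proof}
\end{lemma}

The density $K^{-\beta}$ does not depend on $\ell$. Consequently, we can make the blocks long enough for a weak signal on them to be detected.

\subsection{The Estimator}
Let $Q\geq\max(\log N,Q_0)$ be an integer, where $Q_0$ is a large absolute constant. Set $a=11\beta+5$ and
\begin{align}
\eta=Q^{-a},\quad J=Q^{2a+5},\quad v=JQ,\quad\ell=Q^{6a+15}.
\end{align}

To keep the stages independent, we split the observation into noisier copies, as in \cite{nemirovski}. Let $\alpha_0=1/Q$, $\alpha_1=\cdots=\alpha_J=1/v$ and $\alpha_{J+1}=1-2/Q$. These weights sum to $1$. Draw independent vectors $Z^t\sim\mathcal{N}(0,I/\alpha_t)$ and set
\begin{align}
Y^t=Y+Z^t-\sum_{j=0}^{J+1}\alpha_jZ^j.
\end{align}
The covariance of $Y^t_\omega$ and $Y^j_\omega$ is $1/\alpha_t$ if $t=j$, and $0$ otherwise. Hence, the copies $Y^t\sim\mathcal{N}(X,I/\alpha_t)$ are independent. The estimator proceeds as follows.
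\begin{enumerate}
\item Set $S=\{\omega:|Y^0_\omega|>Q^2\}$, $U=G\setminus S$ and $\Omega=\emptyset$.
\item For $t=1,\ldots,J$, call a block $P$ active if
\begin{align}
\sum_{\omega\in P\cap U}\left[(Y^t_\omega)^2-v\right]\geq\eta\ell/2.\label{eq:test}
\end{align}
Choose a direction with the most active blocks. For each of its active blocks $P$, move $P\cap U$ from $U$ to $\Omega$. If $G$ has no direction, skip this step.
\item Let $V=Y^{J+1}$ and $s^2=1/\alpha_{J+1}$. Compute the projection of Lemma~\ref{thm:proj} on $\Omega$, and set
\begin{align}
\tilde{X}_\omega=\begin{cases}
V_\omega,&\omega\in S\\
\hat{h}_\omega V_\omega,&\omega\in\Omega\\
0,&\omega\in U.
\end{cases}
\end{align}
\item Let $\hat{X}_\omega$ be the point of $[Y_\omega-Q,Y_\omega+Q]$ closest to $\tilde{X}_\omega$. Output the signal $\hat{x}$ with these coefficients.
\end{enumerate}
Each round of Step 2 takes $O(N^2)$ operations. The total cost is thus $O(Q^CN^2)$ operations and one convex quadratic program over a simplex with $2N$ vertices. Solving that program only to additive accuracy $1$ adds at most $1$ to the bound of Lemma~\ref{thm:risk}.

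\subsection{Oracle Inequality}
We first show that the selected band is small and misses little. Let
\begin{align}
\Delta=(2\ell)^{d+\beta\log^7(Q^{11})}\leq Q^{C(d+\log^7Q)}.
\end{align}

\begin{lemma}\label{thm:band}
There is an event $\mathcal{E}$, determined by $Y^0,\ldots,Y^J$ and of probability at least $1-e^{-Q^2}$, on which the final sets satisfy
\begin{align}
|S|&\leq(1+1/Q)\rho(S),\label{eq:S}\\
|\Omega|+e(\Omega)&\leq Q^{a+5}R,\label{eq:Omega}\\
e(U)&\leq(1+3/Q)\rho(U)+3R/Q+3Q^4\Delta.\label{eq:U}
\end{align}
\begin{proof}
We first require $|Y^0_\omega-X_\omega|\leq Q^2/2$ for all $\omega$. This fails with probability at most $2Ne^{-Q^3/8}$. When it holds, $X_\omega^2\geq Q$ on $S$, so \eqref{eq:rho} gives \eqref{eq:S}. Outside $S$, we have $1+X_\omega^2\leq3Q^4$, so \eqref{eq:rho} gives
\begin{align}
e(G\setminus S)\leq3Q^4R.\label{eq:budget}
\end{align}

Next, condition on the copies used before round $t$, which determine the current $U$. The sum in \eqref{eq:test} has mean $e(P\cap U)$ and fewer than $2\ell$ independent terms. Since $X_\omega^2\leq v$ on $U$, each centered term has subexponential norm at most $Cv$. By Bernstein's inequality, the sum deviates from its mean by $\eta\ell/4$ or more with probability at most
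\begin{align}
2\exp(-c\ell\eta^2/v^2)=2e^{-cQ^3}.
\end{align}
Let $\mathcal{E}$ be the event that the first requirement holds and no test has such a deviation. There are at most $JN^2$ tests and $N\leq e^Q$, so $\mathcal{E}$ has the stated probability. On $\mathcal{E}$, in every round,
\begin{itemize}
\item every block with $e(P\cap U)\geq\eta\ell$ is active;
\item every active block has $e(P\cap U)\geq\eta\ell/4$.
\end{itemize}

The sets moved into $\Omega$ are disjoint. Each has energy at least $\eta\ell/4$ and fewer than $2\ell$ elements. By \eqref{eq:budget}, $|\Omega|\leq24Q^4R/\eta$ and $e(\Omega)\leq3Q^4R$. This gives \eqref{eq:Omega}.

For the final $U$, define the set of missed frequencies
\begin{align}
B=\{\omega\in U:m_\omega>1/Q,\ X_\omega^2>1/Q\}.
\end{align}
If $m_\omega\leq1/Q$, then $X_\omega^2\leq(1-1/Q)^{-2}\rho_\omega$. If $X_\omega^2\leq1/Q$, then $X_\omega^2\leq(1+1/Q)\rho_\omega$ by \eqref{eq:rho}. Hence,
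\begin{align}
e(U)\leq(1+3/Q)\rho(U)+3Q^4|B|.
\end{align}
To obtain \eqref{eq:U}, it suffices to show that $|B|\leq\max(R/Q^5,\Delta)$.

Suppose otherwise. Then $B$ is nonempty, so $R>0$, and Lemma~\ref{thm:quad} gives $T(B)\geq|B|^3/Q^{11}$. We apply Lemma~\ref{thm:blocks} with $K=Q^{11}$. It gives a direction with at least $Q^{-11\beta}|B|/\ell\geq\eta R/\ell$ blocks $P$ that satisfy
\begin{align}
e(P\cap B)\geq Q^{-11\beta-1}\ell\geq\eta\ell.
\end{align}
Since $U$ only shrinks, it contains $B$ throughout. These blocks are therefore active in every round. Thus, every round selects at least $\eta R/\ell$ blocks, and removes energy at least $\eta^2R/4$ from $U$. The $J$ rounds remove at least
\begin{align}
J\eta^2R/4=Q^5R/4>3Q^4R,
\end{align}
which contradicts \eqref{eq:budget}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
For every integer $Q\geq\max(\log N,Q_0)$ and every signal $x\in\mathbb{R}^G$, the estimator satisfies
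\begin{align*}
\E\|\hat{x}-x\|^2\leq\left(1+\frac{8}{Q}\right)R_Q(x)+\sigma^2Q^{C(d+\log^7Q)}.
\end{align*}
\begin{proof}
As before, let $\sigma=1$. Condition on values of $Y^0,\ldots,Y^J$ in $\mathcal{E}$. The sets $S$, $\Omega$ and $U$ are then fixed, while $V$ keeps its distribution. By Lemma~\ref{thm:risk}, the conditional risk of $\tilde{X}$ is at most
\begin{align}
s^2|S|+s^2\rho(\Omega)+e(U)+CQ\log(2N)\sqrt{|\Omega|+e(\Omega)}.
\end{align}
By \eqref{eq:Omega} and $\log(2N)\leq2Q$, the last term is at most
\begin{align}
CQ^2\sqrt{Q^{a+5}R}\leq R/Q+CQ^{a+10}.
\end{align}
Moreover, $s^2(1+1/Q)\leq1+4/Q$ and $\rho(S)+\rho(\Omega)+\rho(U)=R$. Using \eqref{eq:S} and \eqref{eq:U}, we get
\begin{align}
\E\left[\|\tilde{X}-X\|^2\mathbf{1}_{\mathcal{E}}\right]\leq(1+8/Q)R+CQ^{a+10}+3Q^4\Delta.\label{eq:good}
\end{align}

Let $\mathcal{F}$ be the event that $|Y_\omega-X_\omega|\leq Q$ for all $\omega$. On $\mathcal{F}$, Step 4 cannot increase the loss. The event $\mathcal{E}\cap\mathcal{F}$ fails with probability at most $3Ne^{-Q^2/2}$. On every outcome,
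\begin{align}
\|\hat{X}-X\|^2\leq2NQ^2+2\|Y-X\|^2,
\end{align}
and the right side has root mean square at most $CNQ^2$. By the Cauchy--Schwarz inequality, the failure event contributes at most $CN^{3/2}Q^2e^{-Q^2/4}\leq1$ to the risk. Adding this to \eqref{eq:good} proves the theorem.
\end{proof}
\end{theorem}

For fixed $d$ and large $N$, take $Q=\lceil\exp((\log N)^{1/9})\rceil$. The estimator then runs in polynomial time and, uniformly in $x$,
\begin{align}
\E\|\hat{x}-x\|^2\leq(1+o(1))R_Q(x)+\sigma^2N^{o(1)}.
\end{align}
This establishes \eqref{eq:goal}, and the remainder is negligible whenever $R_Q(x)\geq\sigma^2N^\delta$ for a fixed $\delta>0$. On the signal of Proposition~\ref{thm:exch}, the estimator improves on all the exchangeable ones by a factor of order $\log N$. The smaller choice $Q=\lceil\log^2N\rceil$ still covers all weighted moving averages and, for $d=1$, the monotone oracle. It reduces the remainder to $\sigma^2\exp(O((\log\log N)^8))$.

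The leading constant is optimal. To see this, let $x$ be a centered stationary Gaussian field with an unknown spectrum, whose Wiener filter has gain at most $Q$. That filter attains the minimum mean square error among all estimators, and $\E R_Q(x)$ is at most this error. Averaging Theorem~\ref{thm:main} over $x$ shows that our estimator attains it to first order from a single noisy realization, whenever it dominates the remainder.

The exponents in our parameters are large, so the result concerns polynomial time attainability and does not give a practical tuning. We also do not determine the exact additive remainder. For fixed $d$, Proposition~\ref{thm:gain} and Theorem~\ref{thm:main} place it between a polynomial and a quasipolynomial function of the gain.

\end{document}
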